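# Learning Planar Map Patterns by Cutting along Ears

Claude

*Autonomous unpublished manuscript*

**Abstract—** Kawamoto, Suzuki and Shoudai showed that planar map pattern languages are polynomial time inductively inferable from positive data. Here maps are rooted, simple and biconnected, and the variables of a pattern are vertex-disjoint inner faces that are filled independently. We give a short proof of their theorem. A three-step recursion recovers a pattern from any set of its instances that contains two particular maps of linear size. The proof needs no matching algorithm, no minimal language algorithm and no general inference theorem. A variant of the recursion gives a learner that is also conservative and outputs only minimally generalized patterns.

*Keywords: Planar Map, Graph Structured Pattern, Inductive Inference, Characteristic Sample, Ear Decomposition*

## 1 Introduction

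A *planar map pattern* is a rooted biconnected plane graph in which some pairwise vertex-disjoint inner faces serve as variables. Its language consists of the maps obtained by filling those faces. Kawamoto, Suzuki and Shoudai [8] introduced these patterns and showed that the class $\mathcal{CPMPL}$ of their languages is polynomial time inductively inferable from positive data. Their proof has four parts: a matching algorithm that traverses adjacency lists, a separate algorithm for the minimal language (MINL) problem, finite thickness, and a theorem of Angluin [1] and Shinohara [11]. We know of no other proof.

Several neighboring problems have been studied. Damiand et al. [2] gave a polynomial time algorithm for submap isomorphism. Eyraud et al. [4] learned substitutable plane graph grammars, and Hino et al. [7] learned ordered graph patterns. Shoudai et al. [12] treated graph languages of bounded degree with the help of membership queries.

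In this paper, we replace the four parts by one induction. If all examples have the same ear at some outer edge, we cut them along it and recurse on both sides. If they have no common ear, we output a variable. Two explicit examples force every cut to be a cut of the target pattern. This proves the theorem, with a consistent learner (Theorem 1).

The learner supplied by [1, 11] is also conservative, and this is sometimes made part of the definition. Section 5 proves the theorem in that form too, and solves the MINL problem (Theorem 2). Its only additional task is to keep the variables disjoint in a minimal hypothesis. Theorem 1 does not depend on that section.

Our recursion is modeled on the anti-unification of terms due to Plotkin [9] and Reynolds [10], and ears go back to Whitney [13]. Two ideas are adapted from [8]: decomposing all examples at a common face next to the outer boundary, and testing a variable by filling it with faces of a chosen length. Our two examples form a characteristic sample in the sense of de la Higuera [6].

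## 2 Preliminaries

**Definition 1** A *map* is a simple biconnected plane graph with a root vertex on its outer cycle. Two maps are equal if some isomorphism preserves the root, the outer cycle and the clockwise order around each vertex. A *sample* is a nonempty finite list of maps whose outer cycles have the same length. We identify these cycles by reading them clockwise from the roots.

We use two elementary facts on plane graphs (see [3, Chapter 4]). Every face of a map is bounded by a cycle, and a path through the inside of a cycle between two of its vertices cuts the inside in two. Note also that a cycle of a map, together with everything inside it, is biconnected.

**Definition 2** A *marked map* $P$ is a map in which some inner faces are marked as *holes*. It is a *pattern* if the boundaries of its holes are pairwise vertex-disjoint. An *instance* of $P$ is a map obtained by gluing into each hole a map with the same boundary length, called its *filler*. The set of instances is $L(P)$, and $P$ *explains* a sample $S$ if $S\subseteq L(P)$. We put $\mathcal{CPMPL}=\{L(P)\mid P\text{ is a pattern}\}$.

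In [8], a hole is called a variable face and is recorded by an extra vertex inside it, joined to all its boundary vertices. We omit that vertex. We root all fillers of a hole at one fixed boundary vertex, whose choice is immaterial.

A cycle whose inside is a hole is a *bare hole*. It explains every sample of its outer length. An outer edge of a pattern is *free* if it lies on no hole.

**Definition 3** Let $e$ be an outer edge of a map or pattern $M$, and let $f$ be the inner face at $e$. Walk clockwise around $f$, starting along $e$. If the walk never leaves the outer cycle, then $M$ is a cycle, and we say that its ear is *empty*. Otherwise the walk first leaves the outer cycle at a vertex $v$ and next meets it at a vertex $w\ne v$. This path from $v$ to $w$ is the *ear at $e$*. It cuts $M$ into two *sides*, $M_0$ containing $f$ and $M_1$, both rooted at $v$. Maps or patterns with the same outer cycle *agree at $e$* if their ears are all empty, or all have the same $v$, the same $w$ and the same length.

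If the members of a sample $S$ agree at $e$ with a nonempty ear, their sides form two samples $S_0$ and $S_1$. Let marked maps $P_0$ and $P_1$ explain $S_0$ and $S_1$. Their *join* $P_0\oplus P_1$ is obtained by gluing them along the ear and restoring the root of $S$. Its graph is a biconnected subgraph of each member of $S$. Hence it is a marked map, and it explains $S$.

**Lemma 1** *Let $P$ be a pattern.*

1. *Unless $P$ is a bare hole, it has a free outer edge.*
2. *If $e$ is free and $M\in L(P)$, then $M$ agrees with $P$ at $e$. If the ear is nonempty, then $M_i\in L(P_i)$ for $i=0,1$, with the same fillers.*

**Proof.** Suppose that every outer edge lies on a hole. Since holes are disjoint, consecutive outer edges lie on the same hole, so $P$ is a bare hole. For 2, filling the holes changes neither the outer cycle nor the face at $e$, and these determine the ear. Each hole lies on one side of the ear. □

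**Definition 4** Let $Q$ be a pattern and $k\in\{2,3\}$. For every edge $xy$ of every hole, draw inside that hole a new $x$–$y$ path of length $k$ that bounds a face together with $xy$. The resulting instance of $Q$ is denoted by $Q[k]$.

The map $Q[k]$ has at most four times as many edges as $Q$.

**Lemma 2** *The maps $Q[2]$ and $Q[3]$ agree at an outer edge $e$ if and only if $e$ is free in $Q$. In that case, if the ear is nonempty, the sides of $Q[k]$ are $Q_0[k]$ and $Q_1[k]$.*

**Proof.** If $e$ is free, apply Lemma 1. Otherwise the ear of $Q[k]$ at $e$ is the new path beside $e$, which has length $k$. □

**Definition 5** A *learner* reads a sequence that lists all members of a language $L$, with repetitions allowed, and outputs a pattern after each example. It *infers* $L$ if, for every such sequence, its outputs are eventually one fixed pattern with language $L$ [5]. A class is *polynomial time inductively inferable from positive data* if one learner infers all its languages and computes each output in time polynomial in the total size of the examples read. A learner is *consistent* if each output explains the examples read. It is *conservative* if it keeps its output whenever that output explains the new example.

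## 3 A Polynomial Time Algorithm for Recovering a Pattern

**Algorithm** GEN$(S)$

1. If all maps in $S$ are cycles, return that cycle with no hole.
2. If all maps in $S$ agree at some outer edge, choose one and return GEN$(S_0)\oplus{}$GEN$(S_1)$.
3. Otherwise return the bare hole.

**Lemma 3** *For a sample $S$ with $N$ edges in total,* GEN *returns a marked map explaining $S$ in $O(N^3)$ time. If $Q$ is a pattern and $\{Q[2],Q[3]\}\subseteq S\subseteq L(Q)$, then* GEN$(S)=Q$.

**Proof.** The output explains $S$ by induction. Each cut divides the inner faces of the first map into two nonempty sets, so there are fewer than $2N$ calls. Each call tests at most $N$ edges, in $O(N)$ time each.

For the second statement, we use induction on the number of inner faces of $Q$. By Lemmas 1 and 2, *the maps in $S$ agree at $e$ exactly when $e$ is free in $Q$.* If $Q$ is a cycle with no hole, Step 1 returns $Q$. If $Q$ is a bare hole, the maps agree nowhere, and Step 3 returns $Q$. In all other cases $Q$ has a free edge and is not a cycle, so Step 2 cuts at a free edge of $Q$. The same two lemmas give
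$$\{Q_i[2],Q_i[3]\}\subseteq S_i\subseteq L(Q_i)\qquad(i=0,1).$$
By induction, the output is $Q_0\oplus Q_1=Q$. □

## 4 Polynomial Time Learnability

**Theorem 1** *The class $\mathcal{CPMPL}$ is polynomial time inductively inferable from positive data. The learner is consistent, and it outputs the target pattern $Q$ from the moment that $Q[2]$ and $Q[3]$ have both appeared.*

**Proof.** Let $S$ be the examples read so far. Output GEN$(S)$ if its holes are pairwise disjoint, and output the bare hole otherwise. By Lemma 3, this takes polynomial time, gives a pattern explaining $S$, and gives $Q$ whenever $S$ contains $Q[2]$ and $Q[3]$. □

## 5 Conservative Learning and Minimally Generalized Patterns

A pattern $P$ explaining $S$ is *minimally generalized* if no pattern $Q$ satisfies $S\subseteq L(Q)\subsetneq L(P)$. A consistent conservative learner must output such patterns, since otherwise it would never abandon $P$ when the target is $Q$. We therefore consider the following problem.

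**MINL Problem for $\mathcal{CPMPL}$**
**Input:** A sample $S$.
**Output:** A minimally generalized pattern explaining $S$.

Removing common faces greedily does not solve it. Take the pentagon $v_1\cdots v_5$ with chords $v_1v_3$ and $v_3v_5$. Form a second map by adding, in each of $v_1v_2v_3$ and $v_3v_4v_5$, a vertex joined to the three corners. Removing the common triangle $v_1v_3v_5$ leaves two holes that touch at $v_3$. Algorithm MINL of [8], as printed, has no test for this situation.

We handle it by specifying where holes may not lie. Let $T$ be a set of outer vertices and outer edges. A *solution* for $(S,T)$ is a pattern that explains $S$ and *avoids* $T$, meaning that no element of $T$ lies on a hole.

**Procedure** AVOID$(S,T)$

1. If $T=\emptyset$, return the bare hole.
2. Choose an outer edge $e$ such that $T$ contains $e$ or an end of $e$. If the maps in $S$ do not agree at $e$, fail. If they are cycles, return that cycle with no hole.
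3. Let $w$ be the last vertex of the ear, and let $T_i$ be the part of $T$ on side $i$. Write $\{0,1\}=\{s,t\}$, where the first map has no more inner faces on side $s$ than on side $t$. Compute $P_s:={}$AVOID$(S_s,T_s\cup\{w\})$.
   - If this succeeds, compute $P_t:={}$AVOID$(S_t,T_t)$.
   - Otherwise compute $P_s:={}$AVOID$(S_s,T_s)$ and $P_t:={}$AVOID$(S_t,T_t\cup\{w\})$.
4. Return $P_0\oplus P_1$ if both patterns were found, and fail otherwise.

Repeating work only on the smaller side is a standard device.

**Lemma 4** *In polynomial time,* AVOID *finds a solution for $(S,T)$, with fillers for each member of $S$, or correctly reports that none exists.*

**Proof.** Step 1 is correct, with the members of $S$ as fillers. The edge $e$ is free in every solution, so Step 2 is correct by Lemma 1. In the remaining case we claim:

> The solutions for $(S,T)$ are exactly the joins $P_0\oplus P_1$ in which each $P_i$ is a solution for $(S_i,T_i)$ and at least one $P_i$ avoids $w$.

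Every solution has this form by Lemma 1, because $w$ lies on at most one hole. Conversely, take such $P_0$ and $P_1$. Their join explains $S$ and avoids $T$, so we only need to check that its holes are disjoint. Fix $M\in S$, and let $f$ be its inner face at $e$. Since $e$ is free in $P_0$, the face $f$ is a face of $P_0$ and is not a hole. Every vertex of the ear other than $w$ has degree 2 in $M_0$, so it lies on no inner face of $P_0$ except $f$. Thus holes on opposite sides could meet only at $w$, which one side avoids.

Steps 3 and 4 test exactly the condition in the claim, so the procedure is correct by induction.

If the first map has $n$ inner faces, there are at most $n^2$ calls. This is clear when no cut is made. Otherwise the sides have $a$ and $b$ inner faces, where $1\le a\le b$ and $a+b=n$. By induction, the number of calls is at most $1+2a^2+b^2\le(a+b)^2$. Each call takes polynomial time. □

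**Definition 6** A pattern $P$ is *tight* for $S$ if the members of $S$ can be written as instances of $P$ so that, for each hole $h$, the sample $S_h$ of fillers of $h$ is explained by no pattern except the bare hole.

**Algorithm** MIN$(S)$

1. Run AVOID$(S,\{e\})$ for every outer edge $e$. If all runs fail, return the bare hole.
2. Otherwise take one pattern found, glue MIN$(S_h)$ into each of its holes $h$, and return the result.

**Lemma 5** *In polynomial time,* MIN *returns a pattern that is tight for $S$.*

**Proof.** In Step 2, the face at the avoided edge lies in no filler. So if the first map has $n$ inner faces, its fillers have at most $n-1$ in total, and by induction there are at most $n$ calls of MIN. The output explains $S$. It is a pattern, because patterns are glued into disjoint closed discs. Each of its holes comes from a call in which all runs failed. By Lemmas 1 and 4, only the bare hole explains the sample of that call. □

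**Lemma 6** *Let $P$ be tight for $S$. If a pattern $Q$ explains $S$ and $Q[2],Q[3]\in L(P)$, then $Q=P$.*

**Proof.** We use induction on the number of inner faces of $P$. If $P$ is a bare hole, tightness gives $Q=P$. Otherwise let $e$ be a free edge of $P$. By Lemma 1, both $Q[2]$ and $Q[3]$ agree with $P$ at $e$. Hence $e$ is free in $Q$ by Lemma 2, and $Q$ also agrees with $P$ at $e$.

If the ear is empty, $P$ and $Q$ are the same cycle with no hole. Otherwise Lemmas 1 and 2 show that $P_i$ is tight for $S_i$, that $Q_i$ explains $S_i$, and that $Q_i[2],Q_i[3]\in L(P_i)$. By induction, $Q_i=P_i$ for $i=0,1$. □

**Theorem 2** *The membership and MINL problems for $\mathcal{CPMPL}$ are solvable in polynomial time. The class is polynomial time inductively inferable from positive data by a consistent and conservative learner, each of whose outputs is minimally generalized for the examples read.*

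**Proof.** By Lemma 3, $M\in L(P)$ if and only if the outer lengths are equal and GEN$(P[2],P[3],M)=P$. The last equality is checked by traversing both marked maps in parallel from their roots. This solves the membership problem.

Let $P={}$MIN$(S)$. If $S\subseteq L(Q)\subseteq L(P)$, then $Q=P$ by Lemmas 5 and 6. This solves the MINL problem.

The learner keeps its current pattern if that pattern explains the new example. Otherwise, and on the first example, it applies MIN to all examples read. It is consistent and conservative, and it runs in polynomial time. Its current pattern $P$ is tight for an initial segment of the examples and explains all of them, so it is minimally generalized for them. Let $Q$ be the target. Once $Q[2]$ and $Q[3]$ have appeared, they belong to $L(P)$, and Lemma 6 gives $P=Q$. □

## 6 Conclusions

We derived the learnability of planar map pattern languages from one observation: the maps $Q[2]$ and $Q[3]$ have the same ear at an outer edge exactly when that edge lies on no variable of $Q$. The same observation gives a membership test and the correctness of a conservative learner. We did not treat patterns with repeated variable labels, which are mentioned in the conclusions of [8] but are not part of $\mathcal{CPMPL}$.

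## References

[1] D. Angluin, Inductive Inference of Formal Languages from Positive Data, Information and Control 45, 117–135, 1980.

[2] G. Damiand, C. de la Higuera, J.-C. Janodet, É. Samuel, and C. Solnon, A Polynomial Algorithm for Submap Isomorphism, Proc. Graph-Based Representations in Pattern Recognition, Springer, 2009.

[3] R. Diestel, Graph Theory, 5th edition, Springer, 2017.

[4] R. Eyraud, J.-C. Janodet, and T. Oates, Learning Substitutable Binary Plane Graph Grammars, Proc. ICGI 2012, PMLR 21, 114–128, 2012.

[5] E.M. Gold, Language Identification in the Limit, Information and Control 10, 447–474, 1967.

[6] C. de la Higuera, Characteristic Sets for Polynomial Grammatical Inference, Machine Learning 27, 125–138, 1997.

[7] T. Hino, Y. Suzuki, T. Uchida, and T. Miyahara, Ordered Graph Patterns Which Are Polynomial Time Inductively Inferable from Positive Data (in Japanese), Proc. 28th Annual Conference of the Japanese Society for Artificial Intelligence, 3F3-5, 2014.

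[8] S. Kawamoto, Y. Suzuki, and T. Shoudai, Learning Characteristic Structured Patterns in Rooted Planar Maps, Proc. IMECS 2010, Vol. I, 2010.

[9] G.D. Plotkin, A Note on Inductive Generalization, Machine Intelligence 5, 153–163, 1970.

[10] J.C. Reynolds, Transformational Systems and the Algebraic Structure of Atomic Formulas, Machine Intelligence 5, 135–151, 1970.

[11] T. Shinohara, Polynomial Time Inference of Extended Regular Pattern Languages, Proc. RIMS Symposia on Software Science and Engineering, LNCS 147, Springer, 115–127, 1982.

[12] T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Uchida, Distributional Learning of Graph Languages Generated by Fixed-Interface Clause Systems, arXiv:2604.26333, 2026.

[13] H. Whitney, Non-Separable and Planar Graphs, Trans. Amer. Math. Soc. 34, 339–362, 1932.
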